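# Universally Optimal Mechanisms for Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise maximal leakage (PML) limits the factor by which a released outcome can raise the probability of any event concerning the private data. Exactly optimal PML mechanisms have been derived for finite alphabets. In this paper, we consider real-valued data with a log-concave density, and ask whether one mechanism can minimize the estimation error for every convex loss at once. We prove that such a universally optimal $\varepsilon$-PML mechanism exists if and only if $e^\varepsilon$ is an integer $K$. It is then unique and deterministic: it reports which of $K$ equally likely intervals contains the data. Consequently, for every $\varepsilon$, a single mechanism with leakage below $\varepsilon+e^{-\varepsilon}$ is at least as accurate as all $\varepsilon$-PML mechanisms under all convex losses. For squared error, we extend optimality to all unimodal densities, to a sequence of levels in the high-privacy regime, and to local information privacy.

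## I. Introduction

A privacy measure becomes a design tool once its best mechanisms are known. Ideally, one mechanism is best for all purposes, since a data holder rarely knows how a release will be used. For differential privacy, Ghosh, Roughgarden and Sundararajan [1] showed that the geometric mechanism is *universally optimal* in this sense for a counting query. Brenner and Nissim [2] showed that no such mechanism exists for sums or histograms. For real-valued queries, Geng and Viswanath [3] identified the optimal additive noise, whose shape depends on the loss.

Pointwise maximal leakage (PML) [4], [5] is an inferential alternative to differential privacy. It bounds what an adversary gains from each individual outcome, relative to the prior distribution of the data. Grosse, Saeidian and Oechtering [6] initiated optimal mechanism design for this measure. They obtained closed forms for binary data, for uniform priors with permutation-symmetric utilities, and for a high-privacy regime whose width is governed by the smallest prior probability. They also gave a linear program over the extremal posteriors.

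These results do not reach numerical attributes such as incomes or medical measurements. The utility of such data depends on distances, so it is not permutation-symmetric. Moreover, under increasingly fine discretization, the high-privacy regime vanishes and the linear program grows exponentially. This paper determines when PML admits a universally optimal mechanism for numerical data, and identifies that mechanism.

### A. Overview and Contributions

We compare all mechanisms, with arbitrary randomization and arbitrary output alphabets. Our contributions are the following.

- **Universal optimality.** For every log-concave prior and every convex loss, reporting the $K$-quantile bin is optimal among all $\log K$-PML mechanisms. For squared and absolute error, this holds for every unimodal prior.
- **Converse and uniqueness.** No universally optimal mechanism exists at any other privacy level. At level $\log K$, the quantile mechanism is the only one.
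- **Arbitrary privacy levels.** Rounding $e^\varepsilon$ up to an integer costs less than $e^{-\varepsilon}$ nats and gives a mechanism that dominates all $\varepsilon$-PML mechanisms.
- **High privacy.** For squared error and $e^\varepsilon=K/(K-1)$, it is optimal to report a random bin that does *not* contain the data. The same argument gives exact solutions for local information privacy (LIP).

### B. Other Related Works

The finite-alphabet theory in [6] builds on that of local differential privacy [7]. It has been extended to estimated priors [8] and worst-case utility [9]. For continuous data, [10] analyzes the PML of Gaussian noise, and [11] finds the optimal additive noise for maximal leakage. Kalinin and Steinberger [12] prove that a randomized sign maximizes the Gaussian Fisher information under local differential privacy with $\varepsilon\le1.04$. Quantile signals appear in the theory of perfect privacy [13], and [14] characterizes undominated mechanisms under constraints on the posterior. We are not aware of an earlier exact solution of the PML–distortion problem for a general class of continuous priors.

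Grouping neighboring values is a classical disclosure control technique [15], and equal-weight quantization is studied in [16]. The difficulty here is to exclude mechanisms with overlapping posteriors. When the output distribution is fixed, that problem is the capacity-constrained transport problem of Korman and McCann [17]. The transformation behind our Theorem 4 is a version of a symmetry they observed. Our proofs use dual price functions, as in Bayesian persuasion [18]. The main new ingredient is the construction of such a function.

### C. Outline of the Paper

Section II fixes notation, and Section III formulates the design problem. Section IV states the results, and Section V concludes. Proofs are given in the Appendix.

## II. Preliminaries

### A. Notation

The private data $X$ is real-valued, with distribution function $F$ and a density $p$ that is positive on an open interval and zero outside it. The density is *unimodal* if it is nondecreasing to the left of some point, called a mode, and nonincreasing to its right. It is *log-concave* if $\log p$ is concave. Log-concave densities are unimodal and have finite moments. They include the Gaussian, Laplace, logistic, exponential and uniform densities.

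Logarithms are natural, and $t_\pm=\max(\pm t,0)$. A function on an interval is a *valley with bottom* $b$ if it is nonincreasing up to $b$ and nondecreasing afterwards. Relations between derivatives are understood almost everywhere.

### B. Pointwise Maximal Leakage

A mechanism $P_{Y|X}$ may have any standard Borel output space. Its *lift* is
$$\lambda(x,y)=\frac{dP_{X|Y=y}}{dP_X}(x).$$
The PML of an outcome $y$ equals $\log\operatorname{ess\,sup}_x\lambda(x,y)$, and is infinite if this density does not exist [4], [5].

**Definition 1.** A mechanism satisfies *$\varepsilon$-PML* if $\lambda\le e^\varepsilon$ holds $P_X\times P_Y$-almost everywhere. It satisfies *$\varepsilon$-LIP* [19] if, in addition, $\lambda\ge e^{-\varepsilon}$.

## III. The Privacy-utility Tradeoff Problem

### A. The Mechanism Design Problem

A *convex loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ and $\rho(s)\to\infty$ as $|s|\to\infty$. It need not be symmetric. Examples are the squared error and the *pinball losses*
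$$\rho_\theta(s)=\theta s_++(1-\theta)s_-,\qquad 0<\theta<1.$$
The best estimates under $\rho_\theta$ are the posterior $\theta$-quantiles, and $2\rho_{1/2}$ is the absolute error.

An analyst with loss $\rho$ incurs the distortion
$$D_\rho(P_{Y|X})=\mathbb E\Big[\inf_{a\in\mathbb R}\mathbb E[\rho(X-a)\mid Y]\Big].$$
The reduction in distortion due to observing $Y$ is a continuous counterpart of the sub-convex utilities in [6]. We write $D^*_\rho(\varepsilon)$ for the infimum of $D_\rho$ over all $\varepsilon$-PML mechanisms.

**Definition 2.** Given the prior, an $\varepsilon$-PML mechanism is *universally optimal* if it attains $D^*_\rho(\varepsilon)$ for every convex loss $\rho$.

### B. Characterization of the Optimization Region

Let $K=e^\varepsilon$, not necessarily an integer. The rescaled rank $T=KF(X)$ is uniform on $(0,K)$, and $X=q(T)$ with $q(u)=F^{-1}(u/K)$. A mechanism satisfies $\varepsilon$-PML exactly when the posterior density $h_Y$ of $T$ belongs almost surely to
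$$\mathcal H=\Big\{h:(0,K)\to[0,1]\ :\ \int h=1\Big\}.$$
Posteriors average to the prior, so
$$K\,\mathbb E[h_Y(u)]=1\quad\text{for almost every }u\in(0,K).\tag{1}$$
Conversely, take finitely many $h_i\in\mathcal H$ and $w_i>0$ with $\sum_iw_ih_i=1$. Then $\mathbb P(Y=i\mid T=u)=w_ih_i(u)$ defines an $\varepsilon$-PML mechanism with $\mathbb P(Y=i)=w_i/K$.

The distortion equals $\mathbb E[C(h_Y)]$, where
$$C(h)=\inf_a\int_0^K h(u)\,\rho(q(u)-a)\,du.$$
For $v\in[0,K-1]$, we call $[v,v+1]$ a *window* and write $c(v)=C(\mathbf 1_{[v,v+1]})$.

**Definition 3.** An integrable $\phi:(0,K)\to\mathbb R$ is a *price function* if $C(h)\ge\int h\phi$ for all $h\in\mathcal H$.

By (1), every price function and every $\varepsilon$-PML mechanism satisfy
$$\mathbb E[C(h_Y)]\ge\mathbb E\int h_Y\phi=\frac1K\int_0^K\phi.\tag{2}$$

## IV. Optimal Privacy Mechanisms

### A. Universally Optimal Mechanisms

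**Definition 4.** For an integer $K\ge1$, the *quantile mechanism* $Q_K$ releases the bin index $\lceil KF(X)\rceil$.

Its lift takes only the values $0$ and $K$, so it satisfies $\log K$-PML. Its distortion is
$$D_\rho(Q_K)=\frac1K\sum_{j=0}^{K-1}c(j).$$
We call two mechanisms *equivalent* if they induce the same distribution of posteriors. The following is our main result.

**Theorem 1.** *Let $X$ have a log-concave density, and let $\varepsilon\ge0$. A universally optimal $\varepsilon$-PML mechanism exists if and only if $K=e^\varepsilon$ is an integer. In that case it is $Q_K$, uniquely up to equivalence.*

Theorem 1 follows from the next two theorems, each of which holds under weaker assumptions.

**Theorem 2 (Optimality).** *Let $X$ have a unimodal density, let $K\ge1$ be an integer, and let $\rho$ be a convex loss. Then $D^*_\rho(\log K)=D_\rho(Q_K)$ in each of the following cases:*

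1. *The density is log-concave.*
2. *Some mode $x_0$ lies at a bin edge, that is, $KF(x_0)$ is an integer.*
3. *The loss is the squared error or a pinball loss.*

Case 2 includes all monotone densities and, for even $K$, all symmetric unimodal densities. It therefore covers heavy-tailed priors such as the Pareto and Student distributions.

**Theorem 3 (Converse).** *Let $\mathbb E|X|<\infty$. If one $\varepsilon$-PML mechanism is optimal for all pinball losses, then $K=e^\varepsilon$ is an integer and the mechanism is equivalent to $Q_K$.*

The proofs are given in Appendices A and B.

*1) Interpretation and Intuitive Insights:* PML forces each posterior to spread over a set of prior mass at least $e^{-\varepsilon}$. Such sets can be short near the mode, but they must be long in the tails. A mechanism could try to exploit this by using central estimates more often, and by sharing the tails among many overlapping posteriors.

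To exclude all such strategies, we construct a price function that is exact on *every* window, rather than only on the $K$ bins. This amounts to solving $\phi(v+1)-\phi(v)=c'(v)$. The shape of the prior allows us to choose a solution under which no posterior is cheaper than its price.

For the converse, a posterior with a gap is suboptimal for an analyst whose preferred quantile falls in that gap. Universal optimality therefore forces all posteriors to be windows. Windows of length one can cover $(0,K)$ evenly only if $K$ is an integer.

**Example 1.** Some assumption on the shape of the prior is needed in Theorem 2. Suppose that $p$ is concentrated near $-1$ and $1$, with equal masses. The middle bin of $Q_3$ contains both clusters, so its mean squared error is close to $1/3$. The mechanism $Q_2$ leaks less and has an error close to zero.

### B. Arbitrary Privacy Levels and Priors

Since $D_\rho^*$ is nonincreasing, Theorem 1 gives the following bounds.

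**Corollary 1.** *For every log-concave prior, convex loss $\rho$ and $\varepsilon\ge0$,*
$$D_\rho(Q_{\lceil e^\varepsilon\rceil})\le D_\rho^*(\varepsilon)\le D_\rho(Q_{\lfloor e^\varepsilon\rfloor}).$$
*The mechanism on the left has leakage $\log\lceil e^\varepsilon\rceil<\varepsilon+e^{-\varepsilon}$.*

Neither PML nor $Q_K$ changes under a strictly increasing transformation of the data. This gives a second consequence.

**Corollary 2.** *Suppose that $g$ is strictly increasing on the support of $X$ and that $g(X)$ has a log-concave density. Then $Q_K$ is universally optimal for estimating $g(X)$. In particular, it is universally optimal for estimating the rank $F(X)$, whatever the shape of $p$.*

### C. Optimal Mechanisms in the High-Privacy Regime

For squared error, the solution transfers to other constraints on the lift.

**Theorem 4.** *Let $X$ have a unimodal density and finite variance, and let $\rho(s)=s^2$. Fix an integer $K\ge2$ and a nonzero $t\in[-1/(K-1),1]$. Consider all mechanisms whose lift lies between $1-t$ and $1+(K-1)t$. An optimal one reports each incorrect $K$-quantile bin with probability $(1-t)/K$, and the correct bin otherwise. Its distortion is*
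$$(1-t^2)\operatorname{Var}(X)+t^2D_\rho(Q_K).$$

The proof is given in Appendix C. Two choices of $t$ are of particular interest.

- For $t=-1/(K-1)$, the constraint is $\varepsilon$-PML with $e^\varepsilon=K/(K-1)$. The optimal mechanism reports a uniformly random incorrect bin.
- For $t=(K-2)/(K-1)$ and $K\ge3$, the constraint is $\varepsilon$-LIP with $e^\varepsilon=K-1$. The optimal mechanism is randomized response on $e^\varepsilon+1$ bins.

**Remark 1.** The proof uses the map $\lambda\mapsto1+t(\lambda-1)$. On a finite alphabet, this map with $t=1-e^\varepsilon$ sends the identity mechanism to the high-privacy mechanism of [6, Theorem 3].

### D. Numerical Results

The table evaluates the minimum mean squared error under $\varepsilon$-PML, divided by $\operatorname{Var}(X)$, using Theorems 2 and 4.

| $e^\varepsilon$ | $4/3$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Uniform | 0.896 | 0.778 | 0.250 | 0.111 | 0.063 |
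| Gaussian | 0.904 | 0.802 | 0.363 | 0.207 | 0.139 |
| Exponential | 0.918 | 0.838 | 0.520 | 0.351 | 0.265 |

**Example 2.** Let $X$ be uniform on $[0,1]$. Laplace noise of scale $b$ has leakage $-\log(b(1-e^{-1/b}))$. As $\varepsilon\to\infty$, its mean squared error is therefore asymptotic to $2e^{-2\varepsilon}$. By Corollary 1, the optimum is asymptotic to $e^{-2\varepsilon}/12$, which is 24 times smaller.

**Example 3.** For a standard exponential prior and squared error, summing the variances of the bins gives
$$D_\rho^*(\log K)=\frac1K\Big(1+\sum_{j=1}^{K-1}\big[1-j(j+1)\log^2(1+1/j)\big]\Big).$$
Hence $e^\varepsilon D_\rho^*(\varepsilon)\to1.080\ldots$ as $\varepsilon\to\infty$. An unconstrained $K$-level quantizer has maximal leakage at most $\log K$ and achieves an error of order $K^{-2}$. For this prior, protecting every outcome thus asymptotically doubles the leakage relative to such a quantizer.

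## V. Conclusions

We have determined the privacy levels at which log-concave data admits a universally optimal PML mechanism, and shown that this mechanism is quantile binning. For instance, no mechanism with leakage $\log10$ improves on reporting the decile, under any convex loss. Two questions remain open. The first is whether Theorem 2 holds for all unimodal priors and all convex losses without further conditions. The second is to find the exact optimum for a fixed loss between the levels solved here.

## Appendix

### A. Proof of Theorem 2

The case $K=1$ is trivial, so let $K\ge2$. Lemma 1 constructs a price function under a condition on the best estimates for windows. Lemma 2 verifies this condition. We then treat case 2 and remove the regularity assumptions. Note that $C$, $c$ and Definition 3 make sense for any nondecreasing $q$.

**Lemma 1.** *Let $q:[0,K]\to\mathbb R$ and $m:[0,K-1]\to\mathbb R$ be Lipschitz and nondecreasing. Suppose that the estimate $m(v)\in[q(v),q(v+1)]$ attains $c(v)$. Suppose also that*
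$$\alpha(v)=m(v)-q(v),\qquad\beta(v)=q(v+1)-m(v)$$
*are valleys whose bottoms satisfy $v_\beta\le v_\alpha\le v_\beta+1$. Then there is a price function $\phi$ with $\int_v^{v+1}\phi=c(v)$ for all $v\in[0,K-1]$.*

*Proof.* **Step 1: Decomposing $q'$.** Let $\gamma$ be a Lipschitz valley on $[0,K-1]$ with bottom $b$. Extend $\gamma'$ by zero and define
$$S\gamma(u)=\sum_{k\ge1}\big(\gamma'(u-k)\big)_++\sum_{k\ge0}\big(\gamma'(u+k)\big)_-.$$
This function is nonnegative, vanishes on $(b,b+1)$, and satisfies $S\gamma(v+1)-S\gamma(v)=\gamma'(v)$. Hence
$$\int_v^{v+1}S\gamma=\gamma(v)-\min\gamma.\tag{3}$$

Let $r=q'-S\alpha-S\beta$. Since $\alpha(v)+\beta(v)=q(v+1)-q(v)$, the function $r$ has period one on $[0,K]$. By (3), its integral over a period is $\min\alpha+\min\beta$.

Consider the period $(v_\beta,v_\beta+1)$, on which $S\beta=0$. To the left of $v_\alpha$ we have $S\alpha=-\alpha'$, so $r=m'$. To the right of $v_\alpha$ we have $S\alpha=0$, so $r=q'$. Therefore $r\ge0$ on $[0,K]$.

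For $z\ge0$, the function $\beta_z=(\beta-z)_+$ is again a valley, and $S\beta_z\le S\beta$. Define $f_z$ by $f_z(0)=0$ and
$$f_z'=S\beta_z+\frac{\min\beta_z}{\min\alpha+\min\beta}\,r,$$
with the convention $0/0=0$. The fraction lies in $[0,1]$. Together with (3), this gives
$$0\le f_z'\le q',\qquad f_z(v+1)-f_z(v)=(\beta(v)-z)_+.\tag{4}$$

**Step 2: Hinge losses.** We say that a function $G$ on $[0,K]$ *selects* $v$ if

- it is nonincreasing on $[0,v]$ and nondecreasing on $[v+1,K]$, and
- $G(u)\le G(v)=G(v+1)$ for $u\in[v,v+1]$.

This property is preserved by nonnegative mixtures and by adding constants.

Fix $v$ and $z\ge0$, and put $\tau=m(v)+z$. We claim that
$$G(u)=(q(u)-\tau)_+-f_z(u)$$
selects $v$. We have $q(v)\le\tau$, so (4) gives $G(v)=G(v+1)$. Also by (4), $G$ is nonincreasing where $q\le\tau$ and nondecreasing where $q\ge\tau$. This proves the claim when $\beta(v)\ge z$, since then $\tau\le q(v+1)$.

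If $\beta(v)<z$, let $w\le K-1$ be the largest number such that $\beta\le z$ on $[v,w]$. By (4), $f_z$ is constant on $[v,w+1]$. Thus $G$ is constant on $[v,v+1]$ and nondecreasing on $[v,w+1]$. If $w<K-1$, then $\beta(w)=z$, so $q(w+1)=m(w)+z\ge\tau$. Hence $G$ is also nondecreasing on $[w+1,K]$, and the claim follows.

The reflection $q(u)\mapsto-q(K-u)$, $m(v)\mapsto-m(K-1-v)$ exchanges the roles of $\alpha$ and $\beta$ and preserves the condition on their bottoms. The same construction therefore yields functions $g_z$ such that $(m(v)-q(u)-z)_+-g_z(u)$ selects $v$, for every $v$.

**Step 3: General losses.** Every convex loss can be written as
$$\rho(s)=\int(s-z)_+\,\sigma_+(dz)+\int(-s-z)_+\,\sigma_-(dz),\tag{5}$$
with locally finite nonnegative measures $\sigma_\pm$ on $[0,\infty)$. The functions $f_z$ and $g_z$ are uniformly bounded and vanish for $z>q(K)-q(0)$. We can thus define
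$$\phi=\int f_z\,\sigma_+(dz)+\int g_z\,\sigma_-(dz)+\kappa,$$
where the constant $\kappa$ is chosen so that $\int_0^1\phi=c(0)$. By Step 2, $G_v=\rho(q-m(v))-\phi$ selects $v$. In particular,
$$\phi(v+1)-\phi(v)=\rho(\beta(v))-\rho(-\alpha(v)).$$

The right-hand side equals $c'(v)$. Indeed, with $L(v,a)=\int_v^{v+1}\rho(q-a)$, optimality of $m$ gives
$$L(w,m(w))-L(v,m(w))\le c(w)-c(v)\le L(w,m(v))-L(v,m(v)),$$
and both $m$ and $\partial_vL$ are continuous. Consequently, $\int_v^{v+1}\phi=c(v)$ for all $v$.

It remains to show that $\int h\,(\rho(q-a)-\phi)\ge0$ for all $h\in\mathcal H$ and $a\in\mathbb R$. If $a=m(v)$ for some $v$, then $G_v$ takes its smallest values on $[v,v+1]$. Since $0\le h\le1$ and $\int h=1$,
$$\int hG_v\ge\int_v^{v+1}G_v=0.$$
If $a<m(0)$, convexity shows that $\rho(q-a)-\rho(q-m(0))$ is nondecreasing. Adding this function to $G_0$ keeps the smallest values on $[0,1]$, so
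$$\int h\,(\rho(q-a)-\phi)\ge L(0,a)-c(0)\ge0.$$
The case $a>m(K-1)$ is symmetric. ∎

We call a loss *smooth* if it is twice continuously differentiable with $\rho''>0$. For a smooth loss and Lipschitz $q$, the best estimate $m(v)$ is the unique solution of $\int_v^{v+1}\rho'(q-m)=0$, and it lies in $[q(v),q(v+1)]$. The implicit function theorem gives
$$m'(v)=\frac{\int_v^{v+1}\rho''(q(u)-m(v))\,q'(u)\,du}{\int_v^{v+1}\rho''(q(u)-m(v))\,du}.\tag{6}$$
Thus $m'(v)$ is a weighted average of $q'$ over the window, and $m$ is Lipschitz and nondecreasing.

**Lemma 2.** *Let $p$ be unimodal and $q$ Lipschitz. The hypotheses of Lemma 1 hold if $\rho$ is a pinball loss or the squared error. They also hold if $p$ is log-concave and $\rho$ is smooth.*

*Proof.* Let $u_0=KF(x_0)$ for a mode $x_0$. The derivative $q'=1/(Kp\circ q)$ is nonincreasing before $u_0$ and nondecreasing after it.

*Pinball losses.* Here $m(v)=q(v+\theta)$, so $\alpha'(v)=q'(v+\theta)-q'(v)$. This is nonpositive for $v<u_0-\theta$, nondecreasing on $(u_0-\theta,u_0)$, and nonnegative for $v>u_0$. Hence $\alpha$ is a valley whose bottom is the projection onto $[0,K-1]$ of a point in $[u_0-\theta,u_0]$. The same holds for $\beta$ with $[u_0-1,u_0-\theta]$, which gives the required order of the bottoms.

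*Reduction for smooth losses.* Let $\ell(v)=q(v+1)-q(v)$ and $J=[u_0-1,u_0]\cap[0,K-1]$. The preceding argument shows that $\ell$ is a valley with a bottom $v_0\in J$.

For $v<v_0$, equation (6) gives
$$m'(v)\le\max\{q'(v),q'(v+1)\}=q'(v),$$
so $\alpha'(v)\le0$. For $v>u_0$, it gives $m'(v)\ge q'(v)$, so $\alpha'(v)\ge0$.

It therefore suffices to show that the sublevel sets of $\alpha$ on $J_+=J\cap[v_0,\infty)$ are intervals. Then $\alpha$ is a valley with a bottom in $J_+$. By reflection, $\beta$ is a valley with a bottom in $J\cap(-\infty,v_0]$. Since $J$ has length at most one, the bottoms satisfy $v_\beta\le v_\alpha\le v_\beta+1$.

*Squared error.* Here $m'=\ell$. Thus $\alpha'=\ell-q'$ is nondecreasing on $J_+$, and $\alpha$ is convex there.

*Log-concave densities.* Fix $b\in\mathbb R$. We have $\alpha(v)\le b$ if and only if $\Gamma(v)\le0$, where
$$\Gamma(v)=\int_0^1\rho'\big(q(v+u)-q(v)-b\big)\,du.$$
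Differentiating and substituting $s=q(v+u)-q(v)$ yields
$$\Gamma'(v)=\int_0^{\ell(v)}\rho''(s-b)\,\eta(v,s)\,ds,\qquad\eta(v,s)=1-\frac{p(q(v)+s)}{p(q(v))}.$$
By log-concavity, $\eta(v,s)$ is nondecreasing in $v$ for each $s\ge0$.

Take $v_1<v_2$ in the interior of $J_+$, so that $\ell(v_1)\le\ell(v_2)$. For $s\in[\ell(v_1),\ell(v_2)]$,
$$\eta(v_2,s)\ge\eta(v_1,s)\ge\eta(v_1,\ell(v_1))\ge0.$$
The second inequality holds because $q(v_1+1)$ lies to the right of the mode. The third is equivalent to $\ell'(v_1)\ge0$.

Passing from $v_1$ to $v_2$ thus does not decrease the integrand of $\Gamma'$, and adds a range on which it is nonnegative. Hence $\Gamma$ is convex on $J_+$, and $\{v\in J_+:\alpha(v)\le b\}$ is an interval. ∎

We now complete the proof of Theorem 2. Fix a random posterior $h_Y\in\mathcal H$ satisfying (1). We must show that
$$\mathbb E[C(h_Y)]\ge\frac1K\sum_{j=0}^{K-1}c(j).\tag{7}$$

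*Lipschitz $q$.* In case 3, and in case 1 with a smooth loss, (7) follows from Lemmas 1 and 2 together with (2).

In case 2 with a smooth loss, $u_0$ is an integer. Insert at $u_0$ an interval of length one on which $q$ is constant. The resulting function on $[0,K+1]$ is concave on $[0,u_0+1]$ and convex on $[u_0,K+1]$. By (6), both $\alpha$ and $\beta$ are valleys with bottom $u_0$, so Lemma 1 applies on $[0,K+1]$. Deleting the inserted interval leaves a price function for $q$ that is exact on all the original bins. Again (2) gives (7).

For a general loss, convolve $\sigma_\pm$ in (5) with a smooth probability density supported in $(0,\delta)$, and add $\delta s^2$. This gives smooth losses that converge to $\rho$ locally uniformly as $\delta\to0$. Estimates can be restricted to the bounded range of $q$, so $C(h)$ converges uniformly over $h\in\mathcal H$. Hence (7) holds for every convex loss in cases 1 and 2.

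*General $q$.* For $n\ge2$, let
$$q_n(u)=q\big(u_0+(1-1/n)(u-u_0)\big).$$
This is the rescaled quantile function of $X$ conditioned on an interval containing the mode. It is Lipschitz and inherits the hypothesis of the theorem, with the same $u_0$. Thus (7) holds for the corresponding costs $C_n$ and $c_n$.

Unimodality gives $0\le q_n'\le q'$. Given an estimate $a$, choose $u_a\in[0,K]$ such that $q\le a$ before $u_a$ and $q\ge a$ after it. Then $q_n(u)-q_n(u_a)$ lies between $0$ and $q(u)-a$ for every $u$. It follows that $C_n(h)\le C(h)$.

Finally, $q_n\to q$ pointwise. For a fixed bin, every subsequence of best estimates has a further subsequence converging in $[-\infty,\infty]$. Fatou's lemma and the growth of $\rho$ then give $\liminf_n c_n(j)\ge c(j)$. Letting $n\to\infty$ proves (7). ∎

### B. Proof of Theorem 3

Here $K=e^\varepsilon$ is a real number, and $q$ is continuous, strictly increasing and integrable. We write $C_\theta$ and $D_\theta^*$ for the cost and the optimal distortion under $\rho_\theta$. Let $\Phi_\theta$ be the set of functions $\phi$ on $(0,K)$ with
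$$(\theta-1)\big(q(u')-q(u)\big)\le\phi(u')-\phi(u)\le\theta\big(q(u')-q(u)\big)\quad\text{for all }u<u'.\tag{8}$$
We first show that a price function in $\Phi_\theta$ certifies the optimal distortion. We then use it to rule out posteriors that are not windows.

**Lemma 3.** *For each $\theta\in(0,1)$, there is a price function $\phi\in\Phi_\theta$ for $\rho_\theta$ with $\int\phi\ge KD_\theta^*$.*

*Proof.* Take finitely many $h_i\in\mathcal H$ and weights $w_i>0$ with $\sum_iw_i=K$. Their coverage $H=\sum_iw_ih_i$ need not equal one. We modify them to form a mechanism, and bound the cost of doing so.

The measures $(H-1)_+\,du$ and $(1-H)_+\,du$ have equal mass. Let $\pi$ be their monotone coupling, and define
$$\pi_i(du,du')=\frac{(h_i(u)-h_i(u'))_+}{\sum_kw_k(h_k(u)-h_k(u'))_+}\,\pi(du,du').$$
The denominator is at least $(H(u)-1)+(1-H(u'))$, and both terms are positive $\pi$-almost everywhere. Hence the first marginal of $\pi_i$ has density at most $h_i$, and the second has density at most $1-h_i$.

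Subtracting the first marginal from $h_i$ and adding the second therefore gives some $\tilde h_i\in\mathcal H$. Since $\sum_iw_i\pi_i=\pi$, we have $\sum_iw_i\tilde h_i=1$, so these posteriors define an $\varepsilon$-PML mechanism. Subadditivity of $\rho_\theta$ now gives
$$KD_\theta^*\le\sum_iw_iC_\theta(h_i)+\int\rho_\theta\big(q(u')-q(u)\big)\,d\pi.\tag{9}$$

Let $\Sigma(u)=\int_0^u(H-1)$. The monotone coupling moves mass to the right only across points where $\Sigma>0$, and to the left only across points where $\Sigma<0$. Choose $\phi\in\Phi_\theta$ with $d\phi=\theta\,dq$ on $\{\Sigma>0\}$ and $d\phi=(\theta-1)\,dq$ elsewhere. The last integrand in (9) then equals $\phi(u')-\phi(u)$, so its integral is $\int(1-H)\phi$. Thus, for every family $(w_i,h_i)$, some $\phi\in\Phi_\theta$ satisfies
$$KD_\theta^*\le\sum_iw_i\Big(C_\theta(h_i)-\int h_i\phi\Big)+\int\phi.\tag{10}$$

The right-hand side is unchanged when a constant is added to $\phi$. The functions in $\Phi_\theta$ with $\phi(K/2)=0$ form a compact convex subset of $L^1(0,K)$, by the Arzelà–Ascoli theorem and dominated convergence.

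We apply the minimax theorem [20]: for a real function on a product of two convex sets that is affine in each argument, the maximum over the first set and the infimum over the second can be exchanged, provided the first set is compact and the function is continuous on it. Here the second set consists of the finitely supported measures of mass $K$ on $\mathcal H$. We obtain one $\phi$ that satisfies (10) for all families. In particular,
$$KD_\theta^*\le K\inf_{h\in\mathcal H}\Big(C_\theta(h)-\int h\phi\Big)+\int\phi.$$
Adding the constant that makes this infimum zero proves the lemma. ∎

Now suppose that a mechanism is optimal for all pinball losses. By Lemma 3 and (2), almost every one of its posteriors $h$ has the following property for all rational $\theta\in(0,1)$:
$$C_\theta(h)=\int h\phi\quad\text{for some price function }\phi\in\Phi_\theta.\tag{11}$$

Fix such an $h$. Property (11) extends to every $\theta\in(0,1)$. Indeed, take rationals $\theta_n\to\theta$. Then $C_{\theta_n}\to C_\theta$ pointwise, because $\rho_{\theta_n}/\rho_\theta\to1$ uniformly on $\mathbb R\setminus\{0\}$. By (8) and (11), the associated price functions have a subsequence that converges pointwise and in $L^1$. Its limit satisfies (11) for $\theta$.

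Let $I$ be the smallest open interval that carries $h$, and suppose that its length exceeds one. Then there is a point $u_*\in I$ every neighborhood of which meets $\{h<1\}$ in positive measure. Put
$$\theta=\int_0^{u_*}h\in(0,1),\qquad a=q(u_*),$$
so that $a$ is a best estimate for $h$ under $\rho_\theta$. With $\phi$ as in (11), let $G=\rho_\theta(q-a)-\phi$. By (8), $G$ is a continuous valley with bottom $u_*$. By (11), $\int hG=0$, whereas $\int\tilde hG\ge0$ for every $\tilde h\in\mathcal H$.

If $G>G(u_*)$ on a subset of $\{h>0\}$ of positive measure, moving a little mass from that subset to a neighborhood of $u_*$ would decrease $\int hG$. Hence $G=G(u_*)$ almost everywhere on $\{h>0\}$. Since $G$ is a valley, it is constant on all of $I$. The constant is zero because $\int hG=0$.

Choose a window $[v,v+1]\subset I$ with $v+\theta\ne u_*$. Its unique best estimate is $q(v+\theta)\ne a$. Therefore
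$$C_\theta(\mathbf 1_{[v,v+1]})<\int_v^{v+1}\rho_\theta(q-a)=\int_v^{v+1}\phi,$$
which contradicts Definition 3. We conclude that $I$ has length one. That is, $h_Y=\mathbf 1_{[V,V+1]}$ almost surely, for some random $V\in[0,K-1]$.

We finish with the Fourier argument familiar from brick-packing problems [21]. Taking the Fourier transform of (1) gives
$$K\,\mathbb E[e^{i\xi V}]\,(e^{i\xi}-1)=e^{i\xi K}-1,\qquad\xi\in\mathbb R.$$
Setting $\xi=2\pi$ shows that $K$ is an integer. The identity then gives $\mathbb E[e^{i\xi V}]=K^{-1}\sum_{j=0}^{K-1}e^{i\xi j}$. Thus $V$ is uniform on $\{0,\dots,K-1\}$, and the mechanism is equivalent to $Q_K$. ∎

### C. Proof of Theorem 4

A mechanism with bounded lift is specified by an output distribution $P_Y$ and a function $\lambda(x,y)\ge0$ that has mean one in each argument. For fixed $P_Y$, the map $\lambda\mapsto1+t(\lambda-1)$ preserves both means. It is therefore a bijection from the $\log K$-PML mechanisms onto the mechanisms considered in the theorem.

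Since
$$\mathbb E[X\mid Y=y]-\mathbb E[X]=\int x\,(\lambda(x,y)-1)\,p(x)\,dx,$$
the bijection multiplies $\operatorname{Var}(\mathbb E[X\mid Y])$ by $t^2$. The distortion is $\operatorname{Var}(X)-\operatorname{Var}(\mathbb E[X\mid Y])$, so optimal mechanisms are mapped to optimal mechanisms. By case 3 of Theorem 2, $Q_K$ is optimal under $\log K$-PML. Its image is the stated mechanism, and the formula for the distortion follows. ∎
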